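# Robust Budget Pacing from One's Own Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balseiro, Kumar, Mirrokni, Sivan and Wang (2023) showed that last week's auctions are enough data to pace this week's budget. With $T$ second-price auctions a week and Wasserstein shift $W_k$ between weeks $k-1$ and $k$, the regret in week $k$ is $\tilde O(\sqrt T)+O(W_k)$. Their trace records every competing bid, but a bidder sees the competing bid only when she wins. We ask: *does the guarantee survive when the bidder must produce the trace herself?* It does not. Every guarantee of the form $R+CW_k$ needs $R=\Omega(T^{2/3})$, whatever $C$ is. For smaller $R$, an old shift costs a further $\Omega(W_{k-1}/\sqrt R)$. If the budget may change, then even shifts of at most $\sqrt T$ per week force regret $\Omega(T^{5/8})$ in some week. We match all three bounds up to logarithmic factors. We also show that a deterministic bidder needs $\Omega(\log T/\log\log T)$ weeks of her own data even when nothing shifts.

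## 1 Introduction

An advertiser with a weekly budget must decide early in the week how much to save for later. Traffic varies over the week, so she needs historical data. Balseiro et al. (2023, Theorem 4) proved that very little is needed. One sample from each of the $T$ auction distributions, called a *trace*, gives regret $\tilde O(\sqrt T)$ plus a multiple of the Wasserstein shift between the trace and the real auctions. They propose the previous week as the trace.

**Where the trace comes from.** Their algorithm bids without seeing competing bids, and they stress that this matters in practice (their Appendix B). Yet its input lists last week's competing bids, including those in auctions that were lost. An advertiser who runs the algorithm therefore does not obtain the input she needs to run it again. She can buy the missing observations by bidding higher, but that adds to her regret.

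**Our model.** The advertiser bids week after week and observes only her own values, wins and payments. We keep the distributional assumptions, benchmark and shift measure of Balseiro et al., and we bound the regret of each week. We write $W_k$ for the shift and $\Delta_k$ for the budget increase from week $k-1$ to week $k$.

**Our results.** We determine, up to logarithmic factors, how much of the single-sample guarantee can be kept.

1. A bidder whose regret in a steady market is $R$ loses $\Omega(W_{k-1}/\sqrt R)$ in the week *after* a shift, even if $W_k=0$ (Theorem 2). So regret $\tilde O(\sqrt T)$ in steady weeks implies regret $\tilde\Omega(T^{3/4})$ in some week whose distributions exactly repeat the previous week's.
2. For every $R$ above $\sqrt T\operatorname{polylog}T$, and budgets of at least $R$, there is a policy with
$$\mathrm{Regret}_k\le 8W_k+\tilde O\Big(R+\frac{W_{k-1}+\Delta_k}{\sqrt R}\Big)$$
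(Theorem 4). Older shifts do not appear.
3. If all shifts are at most $W\in[1,T^{2/3}]$ and budgets vary, the minimax regret of the worst week is $\tilde\Theta(T^{1/2}W^{1/4})$ (Theorems 3 and 5). A complete trace would give $\tilde O(\sqrt T+W)$.
4. A deterministic bidder can be forced to have regret $T/k^{O(k)}$ in week $k\ge2$ when all weeks are identical (Theorem 1). Our randomized policy has regret $\tilde O(\sqrt T)$ on such instances from week 3 onward.

**Key insights.** A bidder with regret $R$ buys only $O(R)$ of the auctions that are clearly too expensive. She therefore knows their volume only to relative error $R^{-1/2}$. This is harmless until cheaper traffic disappears or the budget rises. At that point she cannot learn the volume in time, because the decisions that depend on it may come earlier in the week.

**Practical implications.** With a fixed budget, the extra term is negligible next to $\sum_kW_k$ once regret is summed over many weeks. What fails is the promise about an individual week. A quiet week after a turbulent one, or the first week with a larger budget, can be polynomially worse than a complete trace would allow.

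**Technical contributions.** The randomized lower bounds all come from one three-block instance. Matching them takes two tools. The first is a controller that tolerates a different forecast noise at each multiplier and pays only for noise at multipliers the budget can afford (Lemma 3). The second is a family of samplers that track the lost traffic at all scales, even while the market moves (Lemma 5). Appendix A discusses related work and the origins of the techniques.

## 2 Model

**Notation.** Let $[T]=\{1,\dots,T\}$, $x^+=\max\{x,0\}$ and $J=\lfloor\log_2T\rfloor+1$. We assume throughout that $T$ exceeds an absolute constant.

**Weekly auctions.** In auction $t\in[T]$ of week $k\ge1$, the value $v$ and the highest competing bid $d$, which we call the *price*, are drawn from an unknown distribution $\mathcal P_{k,t}$. All auctions are independent. We assume $v,d\in[0,1]$ and $v-d\le d$. This is the normalization $\bar b=\kappa=1$ in Balseiro et al. (2023).

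The bidder sees $v$ and submits a bid. If the bid is at least $d$, she wins, observes and pays $d$, and gains $v-d$. Otherwise she learns only that she lost. Her *log* consists of everything she has observed.

The budget $B_k\le T$ is announced at the start of week $k$, and that week's payments may never exceed it. A policy chooses each bid from the log and a random seed. An *instance* is a fixed sequence of distributions and budgets.

**Regret and shift.** The benchmark for week $k$ is
$$\mathrm{FLUID}_k=\max_{x_t(\cdot)\in[0,1]}\Big\{\sum_t\mathbb E_{\mathcal P_{k,t}}[(v-d)\,x_t(v,d)]\ :\ \sum_t\mathbb E_{\mathcal P_{k,t}}[d\,x_t(v,d)]\le B_k\Big\},$$
and $\mathrm{Regret}_k$ is $\mathrm{FLUID}_k$ minus the expected utility in week $k$. Let $\mathcal W$ be the Wasserstein distance for the metric $|(v-d)-(v'-d')|+|d-d'|$, and put
$$W_k=\sum_t\mathcal W(\mathcal P_{k,t},\mathcal P_{k-1,t}),\qquad \Delta_k=(B_k-B_{k-1})^+.$$
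To define $W_1$, we add a fictitious week 0 in which $v=d=0$. Note that $W_k\le3T$ always.

## 3 Warmup: Deterministic Bidders Learn Slowly

Consider the easiest instances, in which the same non-random week repeats forever. One complete trace reveals such an instance entirely. A deterministic bidder's log reveals much less, because the prices can be arranged so that she keeps looking in the wrong places.

**Theorem 1.** *Let $k\ge1$ and $T\ge2(8k+1)^k$. For every deterministic policy there is an instance, with the same budget and the same non-random auctions in every week, on which*
$$\mathrm{Regret}_k\ge\frac{T}{3(8k+1)^{2k}}.$$

For every fixed $k$, the worst-case regret is thus linear in $T$. Regret $\tilde O(\sqrt T)$ requires $k=\Omega(\log T/\log\log T)$. This covers the Dual FTRL algorithm of Balseiro et al. under any deterministic rule for turning logs into spending targets. The hard instance has budget $\Theta(kT/(8k+1)^k)$, and we do not claim that the number of weeks is tight.

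Random exploration defeats this adversary. The next section shows what it cannot achieve.

## 4 Lower Bounds for All Policies

### 4.1 The Instance

Fix an integer $1\le n\le T/3$. All values equal 1. Each week begins with three blocks of $n$ auctions, and the remaining auctions have price 1.

| Block | Price | Utility per unit spent |
|---|---|---|
| Morning | $3/4$ | $1/3$ |
| Afternoon | $2/3$ with probability $q$, otherwise $1$ | $1/2$ or $0$ |
| Evening | $1/2$ | $1$ |

The *steady instance* $\mathcal I_0$ has $q=1/2$ and budget $n/2$ in every week. Here it is optimal to buy exactly the evening.

Given integers $1\le N<k$ and $\epsilon>0$, we define two instances $\mathcal I_+$ and $\mathcal I_-$ that agree with $\mathcal I_0$ before week $k-N$. In each of the weeks $k-N,\dots,k-1$, the parameter $q$ moves by $\pm\epsilon/N$. It then stays at $1/2\pm\epsilon$. Both instances also contain the same one of two *triggers*:

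- **Shock:** the evening price becomes 1 from week $k-1$ on.
- **Raise:** the budget becomes $n$ from week $k$ on.

After either trigger, the bidder should buy all cheap afternoon auctions and spend what is left over in the morning. But the morning comes first, and the right amount depends on $q$.

**Lemma 1.** *Suppose a policy has regret at most $R$, where $R\ge1$, on $\mathcal I_0$ in each of the weeks $k-N,\dots,k-1$. If $144NR\epsilon^2\le1$, then for either trigger it has $\mathrm{Regret}_k\ge\epsilon n/18$ on $\mathcal I_+$ or on $\mathcal I_-$.*

The three instances coincide before week $k-N$. The lemma therefore holds even for a bidder who is told the exact distributions of those weeks.

### 4.2 The Week After a Shock

**Theorem 2.** *Let $k\ge3$ and $R\ge1$. Suppose a policy has $\mathrm{Regret}_{k-1}\le R$ on $\mathcal I_0$. Then*
$$\mathrm{Regret}_k\ge\frac{n}{216\sqrt R}$$
*on some instance of each of the following kinds:*

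*(a) the budget is constant, $W_k=0$ and $W_{k-1}\le2n$;*

*(b) $\Delta_k=n/2$, $W_k=0$ and $W_{k-1}\le n/(18\sqrt R)$.*

**Corollary 1.** *Let $R\ge1$ and $C,\alpha\ge0$. Suppose that, from some fixed week on, a policy satisfies*
$$\mathrm{Regret}_k\le R+CW_k+\alpha W_{k-1}$$
*on all instances with a constant budget. Then $R=\Omega(T^{2/3})$ or $\alpha\ge1/(864\sqrt R)$.*

The guarantee with a complete trace has $R=\tilde O(\sqrt T)$ and $\alpha=0$. No policy can obtain it from its own log.

### 4.3 Slow Drift

One might hope that only large shifts cause trouble. However, small shifts can accumulate unseen in the auctions that the bidder loses.

**Theorem 3.** *Let $1\le W\le T^{2/3}$, $\rho=T^{1/2}W^{1/4}$, $N=\lceil\rho/W\rceil$ and $k_0\ge2$. For every policy there is an instance on which $\mathrm{Regret}_k\ge\rho/1224$ for some $k\in[k_0,k_0+N]$. In this instance $W_j\le W$ for all $j\ge2$, and the budget lies in $[T/8,T]$ and changes at most once.*

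At $W=\sqrt T$, complete traces give regret $\tilde O(\sqrt T)$ every week. A bidder who relies on her own log suffers $\Omega(T^{5/8})$ within about $T^{1/8}$ weeks.

## 5 Matching the Lower Bounds

### 5.1 Regret Level by Level

Bidding at *level* $i\ge1$ means bidding $v_t/(1+i/T)$. The resulting payment is
$$b_t(i)=d_t\,\mathbf 1\{v_t\ge(1+i/T)d_t\}.$$
It is nonincreasing in $i$ and vanishes for $i>T$. A bid at level $\ell$ reveals $b_t(i)$ for all $i\ge\ell$.

We omit the week index when it is clear. For a quantity $\phi_t(i)$ and a time interval $I$, write
$$\phi_I(i)=\sum_{t\in I}\phi_t(i),\qquad \phi(i)=\phi_{[T]}(i),\qquad \langle\phi\rangle=\frac1T\sum_{i\in[T]}\phi(i).$$

Suppose a controller selects levels $\ell_1,\dots,\ell_T$ whose payments total at most $B$. Define its *captured spend*, *hidden spend* and *shortfall* by
$$a_t(i)=b_t(\max\{i,\ell_t\}),\qquad h_t(i)=b_t(i)-a_t(i),\qquad g(i)=\min\{B,b(i)\}-a(i)\ge0.$$
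The function $h_t$ is zero if the controller wins auction $t$ and equals $b_t$ otherwise. In particular, it is nonincreasing in the level. Finally, let $\beta_{k,t}(i)=\mathbb E\,b_{k,t}(i)$ and $w_{k,t}(i)=|\beta_{k,t}(i)-\beta_{k-1,t}(i)|$.

**Lemma 2.** *A policy that always bids at a level no higher than the controller's has $\mathrm{Regret}_k\le\mathbb E\langle g_k\rangle+\sqrt T$. Moreover, $\langle w_k\rangle\le2W_k+1$.*

### 5.2 A Controller for Unevenly Noisy Forecasts

A log is accurate about auctions that are usually won and noisy about the rest. We therefore let the noise depend on the level.

**Definition 1.** A *forecast* $(m,\sigma)$ consists of numbers $\sigma(i)\ge1$ and $0\le m_t(i)\le\sigma(i)$ for $t,i\in[T]$. It has *error* $e_t(i)\ge0$ on a realized week if, for all intervals $I$ and levels $c,i\in[T]$,
$$m_I(c)-b_I(i)\le\sigma(c)+e_I(i)\quad\text{whenever } i\le c,\tag{F1}$$
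$$b_I(i)-m_I(c)\le\sigma(c)+e_I(i)\quad\text{whenever } i\ge c.\tag{F2}$$

The controller moves its *center* up to a level once the forecast there exceeds the remaining money by a safety margin. If spending then falls behind, it bids below the center by geometrically growing amounts.

> **Algorithm 1 (Controller).** The input is a forecast $(m,\sigma)$ and an allowance $S_1\in[0,B]$. Let $K=3J+2$. For $t=1,\dots,T$:
>
> 1. Let $D_t(i)=S_t+K\sigma(i)-m_{[t,T]}(i)$. The center $c_t$ is the largest $i\in[T]$ with $D_s(i)\le0$ for some $s\le t$, or $0$ if there is none.
> 2. If $S_t<1$, abstain by setting $\ell_t=T+1$. Otherwise, if $c_t=0$, set $\ell_t=1$. Otherwise set
> $$j_t=\Big\lfloor\frac{D_t(c_t)^+}{3\sigma(c_t)}\Big\rfloor,\qquad \ell_t=\max\{1,\ c_t+1-2^{j_t}\}.$$
> 3. Observe $y_t=b_t(\ell_t)$ and set $S_{t+1}=S_t-y_t$.

Call a level $i\in[T]$ *open* if $i>c_1$. Every open level satisfies $m(i)<B+K\sigma(i)$.

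**Lemma 3.** *Algorithm 1 spends at most $S_1$. On every realized week on which the forecast has error $e$,*
$$\langle g\rangle\le B-S_1+2+4\langle e\rangle+\frac{K+1}{T}\sum_{i\ \mathrm{open}}\sigma(i).$$

The lemma holds pathwise. This lets us apply it although each forecast depends on the bidder's earlier behavior.

### 5.3 Sampling the Lost Auctions

Fix $R\ge2J^3\sqrt T$ and assume all budgets lie in $[R,T]$. Put
$$Q=\frac R{2J^2},\qquad u^*=\Big\lceil\log_2\frac{4T}Q\Big\rceil,\qquad \eta=\frac{76JT}{\sqrt Q}.$$
Sampler $u$ examines a $2^{-u}$ fraction of the auctions. It starts at the lowest level where the forecast exceeds the budget by at most $2^uQ/4$, and it retreats whenever it buys too much.

> **Algorithm 2 (Week $k$).** The input is a forecast $(m,\sigma)$. In week 1, use $m=0$ and $\sigma=\eta$.
>
> 1. Run Algorithm 1 with $S_1=B_k-R$.
> 2. For $0\le u<u^*$, let $i_u$ be the smallest level in $[T]$ with $m(i_u)\le B_k+2^uQ/4$, or $T+1$ if there is none. Let $i_{u^*}=1$. After $j$ moves, sampler $u$ is at level $i_u+2^j-1$.
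> 3. In auction $t$, draw independent coins $\xi^u_t\sim\mathrm{Bernoulli}(2^{-u})$. Bid at the lowest level among $\ell_t$ and the levels of the samplers with $\xi^u_t=1$.
> 4. Charge each sampler $u$ the amount $\xi^u_th_t(\ell)$, where $\ell$ is its level. A sampler moves once its charges at its current level reach $Q$.
> 5. At the end of the week, let $u(i)$ be the smallest $u$ whose final level is at most $i$. The next forecast is
> $$m'_t(i)=a_t(i)+2^{u(i)}\xi_t^{u(i)}h_t(i),\qquad \sigma'(i)=9J\sqrt Q\,2^{u(i)}+4\sqrt{JT}.$$
> If there is no such $u$, use $u(i)=u^*$ and $m'_t(i)=0$.

All these quantities can be computed from the log. The controller is told only what its own bid would have paid, so its decisions do not depend on the current week's coins.

There are at most $J$ samplers. Each visits at most $J$ levels in $[T]$ and is charged at most $Q+1\le2Q$ at each. The charges thus total at most $R$, and the policy respects the budget. Since $2^{u^*}<8T/Q$ and $Q\le T$, we also have $\sigma'(i)\le\eta$.

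**Lemma 4.** *There are events $\mathcal E_0,\mathcal E_1,\dots$, each of probability at least $1-T^{-2}$, with the following properties for $k\ge1$.*

*(a) On $\mathcal E_k$, if sampler $u$ leaves level $\ell$ in week $k$, then $h(\ell)\ge2^uQ/2$.*

*(b) On $\mathcal E_k$, the forecast built in week $k$ satisfies $|m'_I(i)-b_{k,I}(i)|\le9J\sqrt Q\,2^{u(i)}$ for all $I$ and $i$.*

*(c) On $\mathcal E_{k-1}\cap\mathcal E_k$, the forecast used in week $k$ has error $w_k$.*

Lemmas 2–4 already give a crude bound on $\mathcal E_{k-1}\cap\mathcal E_k$:
$$\langle g_k\rangle\le R+6+8W_k+(K+1)\eta.\tag{1}$$
To improve it, we show that the levels that matter next week were sampled densely this week. The exceptions can be charged to this week's shortfall, this week's shift, or a budget raise.

**Lemma 5.** *Let $\mathcal O$ be the set of levels open in week $k+1$, and let*
$$z(i)=g_k(i)+w_k(i)+\Delta_{k+1}+(K+2)\eta.$$
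*On $\mathcal E_{k-1}\cap\mathcal E_k$, the indices $u(i)$ computed in week $k$ satisfy*
$$\frac1T\sum_{i\in\mathcal O}2^{u(i)}\le1+\frac{16\langle z\rangle}Q.$$

### 5.4 Putting It All Together

Substituting (1) into Lemma 5, and the result into Lemma 3, gives the main upper bound.

**Theorem 4.** *Let $R\ge2J^3\sqrt T$. On every instance with budgets in $[R,T]$, and for every $k\ge2$, Algorithm 2 satisfies*
$$\mathrm{Regret}_k\le8W_k+O\Big(R+\log^3T\cdot\frac{W_{k-1}+\Delta_k}{\sqrt R}\Big).$$

By Theorem 2, the last term is optimal up to the logarithmic factor. At one end of the range, $R=J^2T^{2/3}$ gives $8W_k+\tilde O(T^{2/3})$, matching Corollary 1. At the other, $R=2J^3\sqrt T$ gives
$$8W_k+\tilde O\big(\sqrt T+T^{-1/4}(W_{k-1}+\Delta_k)\big).$$
A constant budget below $R$ needs no algorithm, since $\mathrm{FLUID}_k\le B_k$.

Under slow drift, it is better to pool several weeks of samples. The same controller then matches Theorem 3.

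**Theorem 5.** *For every $1\le W\le T^{2/3}$ there is a policy with the following guarantee. If all budgets lie in $[T/8,T]$ and $W_j\le W$ for all $j\ge2$, then for every $k\ge2$,*
$$\mathrm{Regret}_k=O\big(T^{1/2}W^{1/4}\log^{3/2}T\big).$$

## Appendix A: Related Work

Jiang et al. (2020) bound the regret of online allocation by the Wasserstein error of a prior, and Balseiro et al. (2023) replace the prior by one trace. Ghuge et al. (2025) and Faw et al. (2026) obtain single-sample guarantees for many resources. Xu et al. (2026) prove polylogarithmic regret under regularity conditions. Feng et al. (2026) consider traces that show request types but no rewards. Stradi et al. (2025) take a spending plan as given. In all of these works, the historical information is supplied at no cost.

The closest of these results is the extension in Faw et al. (2026) that replaces each sample by one pricing query. Those queries are made in an offline learning phase. Ours are live bids, constrained by the budget and counted in the previous week's regret, and our lower bounds come from this difference.

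Amin et al. (2012) study the same feedback as we do, with a budget renewed every period. Their prices are i.i.d., so the early auctions of a period are informative about its later ones. Cooper et al. (2006) show how particular revenue management methods deteriorate when fitted to their own sales data. Our bounds in Section 4 apply to all policies. We know of no earlier bounds for non-stationary pacing from self-generated traces.

Several ingredients are borrowed. The conflict between low regret and accurate knowledge of inferior actions appears in Bubeck et al. (2009). Simchi-Levi and Wang (2023) prove the $R^{-1/2}$ law for estimation error in bandits, and the exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006). Lemma 1 uses the same change-of-measure reasoning, with the budget converting estimation error into regret. The proof of Theorem 1 is in the spirit of the multi-pass adversary of Munro and Paterson (1980).

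The center in Algorithm 1 is a form of protection level (Littlewood, 1972), and its geometric response resembles the exponential pricing of Ghuge et al. (2025). Our forecasts use inverse-probability weights (Horvitz and Thompson, 1952). Balancing a window length against drift, as in Theorem 5, is standard (Besbes et al., 2014).

## Appendix B: Missing Proofs from Section 3

### B.1 Proof of Theorem 1

Let $M=8k+1$, $s=\lfloor T/(2M^k)\rfloor\ge T/(4M^k)$ and $B=4ks$. All values are 1 and all prices lie in $[1/2,1]$. The policy therefore wins at most $2B=(M-1)s$ auctions a week. Put $\delta_r=M^{-r}/4$.

For $r=0,\dots,k-1$, we construct a set $F_r\subseteq[T]$ of *free* auctions, an interval $[\theta_r,\theta_r+\delta_r]\subseteq[1/2,3/4]$, and fixed prices outside $F_r$. They will satisfy:

1. All assignments of prices in $[\theta_r,1]$ to $F_r$ produce the same log in weeks $1,\dots,r$.
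2. At most $rs$ fixed prices are below $\theta_r+\delta_r$.
3. $|F_r|\ge TM^{-r}-2s$.

Start with $F_0=[T]$ and $\theta_0=1/2$.

*Inductive step.* Let $p_j=\theta_r+\delta_r-j\delta_{r+1}$ for $0\le j\le M$. Starting from the common log, simulate week $r+1$ in stages $j=1,\dots,M$. In stage $j$, each arriving free auction gets price $p_j$. A stage $j<M$ ends after the policy wins $s$ free auctions, and stage $M$ runs to the end of the week.

By property 1, this simulation is the policy's true behavior on the resulting price vector. It therefore respects the budget, so stage $M$, if reached, contains no wins. Hence every stage has at most $s$ free wins.

Some stage $j$ contains at least $|F_r|/M$ free auctions. Let $F_{r+1}$ consist of those that the policy lost, and let $\theta_{r+1}=p_j$. Keep the simulated prices for the earlier stages and for the wins in stage $j$. Give price 1 to all free auctions after stage $j$.

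Now assign any prices in $[p_j,1]$ to $F_{r+1}$. Weeks $1,\dots,r$ are unchanged, because $p_j\ge\theta_r$. Week $r+1$ follows the simulation through stage $j$, because the same bids still lose on $F_{r+1}$. All later prices are fixed. This gives property 1.

The only newly fixed prices below $p_{j-1}=\theta_{r+1}+\delta_{r+1}$ are the at most $s$ wins of stage $j$, which gives property 2. Property 3 follows from $|F_{r+1}|\ge|F_r|/M-s$.

*Week $k$.* Write $F,\theta,\delta$ for the objects at $r=k-1$. Then $|F|\ge2Ms-2s=4B$. Give price $\theta+\delta/2$ to the first $2B$ auctions of $F$. Give all the others price $\theta$ in one instance and price 1 in a second instance. In week $k$, the policy spends the same amount $X$ on the first group in both instances.

Let $\varphi(d)=1/d-1$ be the utility per unit spent, and note that $\varphi'\le-1$. Suppose the auctions with price below $p$ cost at most $B$ in total, and those with price at most $p$ cost at least $B$. Then
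$$\mathrm{FLUID}_k=\varphi(p)B+\sum_td_t(\varphi(d_t)-\varphi(p))^+,$$
and consequently
$$\mathrm{Regret}_k\ge\varphi(p)\cdot(\text{unspent budget})+\sum_{t\text{ won}}d_t(\varphi(p)-\varphi(d_t))^+.$$

By property 2, the prices outside $F$ that are below $\theta+\delta$ total at most $B/4$. In the first instance we may take $p=\theta$, which gives regret at least $\delta X/2$.

In the second instance we may take $p=\theta+\delta/2$. At least $3B/4-X$ of the budget is unspent or is spent at prices of at least $\theta+\delta$. This gives regret at least $\delta(3B/4-X)/2$.

The larger of the two bounds is at least
$$\frac{3\delta B}{16}\ge\frac{3kM}{64}\cdot\frac T{M^{2k}}\ge\frac T{3M^{2k}}.\qquad\blacksquare$$

## Appendix C: Missing Proofs from Section 4

### C.1 Proof of Lemma 1

*Step 1: the bidder rarely probes.* Call an afternoon bid of at least $2/3$ a *probe*. On $\mathcal I_0$, the benchmark equals the budget $n/2$. A win at price $d\ge1/2$ yields $1-d=d-(2d-1)$. A week's utility is therefore at most $n/2$ minus one third of the number of wins at price $2/3$.

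Each probe produces such a win with probability $1/2$. So each of the weeks $k-N,\dots,k-1$ has at most $6R$ probes in expectation on $\mathcal I_0$.

*Step 2: the logs are close.* Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the seed and the log at the end of the afternoon of week $k-1$. Neither trigger has had any effect by then. The only observations whose conditional laws differ are the outcomes of probes in the last $N$ weeks.

Since $\epsilon\le1/12$, each such probe contributes at most
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\epsilon)\big)=-\tfrac12\ln(1-4\epsilon^2)\le\tfrac83\epsilon^2.$$
The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le16NR\epsilon^2\le1/9$. By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2/\sqrt{18}<1/2$.

Let $X$ be the spend in the morning of week $k$. From the end of the previous afternoon through that morning, $\mathcal I_+$ and $\mathcal I_-$ are identical and non-random. The two laws of $X$ are therefore also within total variation distance $1/2$.

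*Step 3: the wrong morning spend is costly.* Let $Y$ be the total price of the cheap afternoon auctions in week $k$. It is independent of $X$ and has mean $y_\pm=n/3\pm2\epsilon n/3$. Put $x_\pm=n/2-y_\pm\in[0,3n/4]$.

Let $V=0$ for the shock and $V=n/2$ for the raise, so that $B_k=n/2+V$. The spend at price $1/2$ is at most $V$. The combined spend at prices $1/2$ and $2/3$ is at most $V+\min\{n/2-X,Y\}$. The utility in week $k$ is thus at most
$$V+\tfrac13X+\tfrac12\min\{n/2-X,\,Y\}.$$
On the other hand, $\mathrm{FLUID}_k\ge V+x_\pm/3+y_\pm/2$. Jensen's inequality in $Y$ gives
$$\mathrm{Regret}_k\ge\mathbb E_\pm\Big[\tfrac13(x_\pm-X)+\tfrac12(X-x_\pm)^+\Big]\ge\tfrac16\,\mathbb E_\pm|X-x_\pm|.$$
By Step 2,
$$\mathbb E_+|X-x_+|+\mathbb E_-|X-x_-|\ge\tfrac12|x_+-x_-|=\tfrac23\epsilon n.$$
So one of the two regrets is at least $\epsilon n/18$. $\blacksquare$

### C.2 Proofs of Theorem 2 and Corollary 1

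Apply Lemma 1 with $N=1$ and $\epsilon=1/(12\sqrt R)$. Weeks $k-1$ and $k$ have the same distributions, so $W_k=0$. The change in $q$ contributes $2\epsilon n/3=n/(18\sqrt R)$ to $W_{k-1}$. The shock contributes a further $n$, while the raise has $\Delta_k=n/2$. This proves the theorem.

For the corollary, take $n=\lfloor T/3\rfloor$ and $k$ large. The assumed guarantee gives $\mathrm{Regret}_{k-1}\le R$ on $\mathcal I_0$. Part (a) then gives $R+2\alpha n\ge n/(216\sqrt R)$. Hence $R^{3/2}\ge n/432$ or $\alpha\ge1/(864\sqrt R)$. $\blacksquare$

### C.3 Proof of Theorem 3

Let $n=\lfloor T/3\rfloor\ge T/4$ and $k=k_0+N$. If the regret on $\mathcal I_0$ exceeds $\rho$ in one of the weeks $k_0,\dots,k-1$, we are done.

Otherwise, apply Lemma 1 with the raise, $R=\rho$ and $\epsilon=\rho/(17T)$. Since $\rho\ge W$, we have $N\le2\rho/W$, and therefore
$$144NR\epsilon^2\le\frac{288}{289}\cdot\frac{\rho^4}{T^2W}<1.$$
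Each weekly shift is at most $2\epsilon n/(3N)\le\rho/N\le W$. The regret in week $k$ is at least $\epsilon n/18\ge\rho/1224$. $\blacksquare$

## Appendix D: Missing Proofs from Section 5

### D.1 Proof of Lemma 2

For one auction, let $r=(v-d)^+/d\in[0,1]$, with $r=0$ if $d=0$. Then $\frac1T\sum_ib_t(i)=d\lfloor Tr\rfloor/T$, which lies between $(v-d)^+-1/T$ and $(v-d)^+$.

The policy wins whenever the controller does, and every win has nonnegative utility. Its utility is thus at least $\langle a\rangle$.

A feasible fluid solution satisfies $\sum_t\mathbb E[b_t(i)x_t]\le\min\{B,\beta(i)\}$ for each $i$. Also $\mathbb E|b(i)-\beta(i)|\le\sqrt T/2$ by independence. Hence
$$\mathrm{FLUID}\le1+\langle\min\{B,\beta\}\rangle\le\mathbb E\langle\min\{B,b\}\rangle+\sqrt T,$$
which proves the first claim.

For the second, take two auctions with ratios $r\le r'$. Averaged over the levels, their payments differ in absolute value by at most
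$$r|d-d'|+(r'-r+1/T)d'\le2|d-d'|+|r'd'-rd|+1/T.$$
This is at most twice their distance plus $1/T$. Take expectations under an optimal coupling and sum over $t$. $\blacksquare$

### D.2 Proof of Lemma 3

The controller pays only when $S_t\ge1$, so it never exceeds its allowance. For every level $c$,
$$D_{t+1}(c)-D_t(c)=m_t(c)-y_t\in[-\sigma(c),\sigma(c)].\tag{2}$$
A *phase* is a maximal time interval, before the controller starts abstaining, on which $c_t$ equals a constant $c\ge1$. At the start of a phase, $D_t(c)\le0$.

*Step 1: little is wasted below the center.* Define the waste at level $i$ as
$$\omega(i)=\sum_{t:\,c_t\ge i}(y_t-b_t(i))^+.$$
We claim that $\langle\omega\rangle\le2\langle e\rangle$.

Fix a phase with center $c$, and write $\sigma=\sigma(c)$ and $D_t=D_t(c)$. For $i\le c$, set
$$j=\lfloor\log_2(c+1-i)\rfloor,\qquad i'=c+1-\lceil(c+1-i)/2\rceil.$$
Then $i\le c+1-2^j\le i'\le c$. Waste at level $i$ requires $\ell_t<i$, and hence $j_t\ge j+1$.

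Consider a maximal run of times in the phase with $j_t\ge j$, and suppose it contains waste. Let $I=[s,t]$ extend from the start of the run to its last wasteful time.

Either $s$ starts the phase or $D_{s-1}<3j\sigma$. In both cases $D_s\le(3j+1)\sigma$, by (2). Similarly, $D_t\ge3(j+1)\sigma$ gives $D_{t+1}\ge(3j+2)\sigma$. By (F1),
$$\sigma\le D_{t+1}-D_s=m_I(c)-y_I\le\sigma+e_I(i')-\big(y_I-b_I(i')\big).$$
Thus $y_I-b_I(i')\le e_I(i')$.

At each time $r\in I$ we have $\ell_r\le i'$, so $y_r-b_r(i')\ge(y_r-b_r(i))^+$. The waste in the run is therefore at most $e_I(i')$. The map $i\mapsto i'$ is at most two-to-one. Summing over runs, levels and phases proves the claim.

*Step 2: little is left over.* We claim that $S_{T+1}\le1+e(i)$ whenever $1\le i\le c_T$. We may assume $S_{T+1}\ge1$, so the controller never abstains.

Let $c=c_T$, and let $s\le T$ be the last time with $D_s(c)\le3J\sigma(c)$. This time lies in the last phase. On $I=[s+1,T]$ we have $j_t\ge J$, so $\ell_t=1$ and $y_t\ge b_t(i)$. By (2) and (F1),
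$$S_{T+1}+K\sigma(c)=D_{T+1}(c)\le(3J+1)\sigma(c)+m_I(c)-b_I(i)\le K\sigma(c)+e(i).$$

*Step 3: the shortfall.* Fix a level $i$, and let $\tau$ be the first time with $c_\tau\ge i$ or $S_\tau<1$. Before $\tau$ we have $\ell_t\le i$, so $a_t(i)=b_t(i)$. In particular, $g(i)=0$ if there is no such $\tau\le T$. Otherwise,
$$a_{[\tau,T]}(i)\ge S_\tau-1-e(i)-\omega(i).\tag{3}$$
This is trivial if $S_\tau<1$. In the other case it follows from Step 2 and the identity $a_t(i)=y_t-(y_t-b_t(i))^+$.

If $\tau=1$, then (3) gives $g(i)\le B-S_1+1+e(i)+\omega(i)$.

If $\tau>1$, then $i$ is open and $D_{\tau-1}(i)>0$. By (F2) and $S_{\tau-1}\le S_\tau+1$,
$$b_{[\tau,T]}(i)\le m_{[\tau-1,T]}(i)+\sigma(i)+e(i)\le S_\tau+1+(K+1)\sigma(i)+e(i).$$
Subtracting (3) gives $g(i)\le2+(K+1)\sigma(i)+2e(i)+\omega(i)$.

Averaging over $i$ and applying Step 1 completes the proof. $\blacksquare$

### D.3 Proof of Lemma 4

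We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,M]$ and $\mu=\mathbb EX$, then
$$|X-\mu|\le4\sqrt{JM\mu}+6JM\tag{4}$$
except with probability at most $2e^{-8J}\le2T^{-8}$.

Let $\mathcal E_0$ be the sure event. For $k\ge1$, let $\mathcal E_k$ be the event that two conditions hold in week $k$ for all $I$, $i$ and $u$. First,
$$|b_I(i)-\beta_I(i)|\le2\sqrt{JT}.\tag{5}$$
Second, (4) holds with $M=1$ for $X=\sum_{t\in I}\xi_t^uh_t(i)$ and $\mu=2^{-u}h_I(i)$.

By Hoeffding's inequality, each instance of (5) fails with probability at most $2T^{-8}$. For the second condition, fix the earlier weeks and the auctions of week $k$. The numbers $h_t(i)$ are then constants and the coins are independent, so (4) applies. A union bound gives $\Pr(\mathcal E_k)\ge1-T^{-2}$.

Since $Q\ge J\sqrt T$ and $T$ is large, (4) with $M=1$ yields the implications
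$$X\ge Q\ \Rightarrow\ \mu\ge Q/2,\qquad\qquad X\le2JQ\ \Rightarrow\ \mu\le4JQ.$$

(a) If sampler $u$ leaves level $\ell$, then $\sum_t\xi^u_th_t(\ell)\ge Q$, and the first implication applies.

(b) Since $2^{u^*}Q/2>T$, part (a) shows that sampler $u^*$ stays at level 1. So every level $i$ has a sampler whose final level is at most $i$. Let $u=u(i)$.

This sampler's level never exceeds $i$, so $\sum_t\xi_t^uh_t(i)$ is at most its total charge, which is at most $2JQ$. The second implication gives $2^{-u}h(i)\le4JQ$. By (4), for every $I$,
$$|m'_I(i)-b_I(i)|\le2^u(8J\sqrt Q+6J)\le9J\sqrt Q\,2^u.$$

(c) Let $(m,\sigma)$ be the forecast used in week $k$. Part (b) and (5), both for week $k-1$, give
$$|m_I(c)-\beta_{k-1,I}(c)|\le\sigma(c)-2\sqrt{JT}.$$
This also holds for $k=1$, where $m=\beta_0=0$. For $i\le c$, monotonicity and (5) for week $k$ give
$$\beta_{k-1,I}(c)\le\beta_{k-1,I}(i)\le b_{k,I}(i)+w_{k,I}(i)+2\sqrt{JT}.$$
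Together these prove (F1). The proof of (F2) is symmetric. $\blacksquare$

### D.4 Proof of Lemma 5

All quantities refer to week $k$, with $m$ the forecast used and $m'$ the forecast built. Fix $u<u^*$ and let
$$H_u=\{i\in[T]:z(i)\ge2^uQ/4\}.$$
We show that
$$|\{i\in\mathcal O:u(i)>u\}|\le2|H_u|.\tag{6}$$
Every level counted on the left lies below the final level of sampler $u$. We split these levels at $i_u$.

*Levels below $i_u$.* Let $i\in\mathcal O$ with $i<i_u$. Apply, in order, the definition of $i_u$, (F1), Lemma 4(b) and the openness of $i$:
$$\begin{aligned}B_k+2^uQ/4&<m(i)\le b(i)+\eta+w(i)\\&\le m'(i)+2\eta+w(i)<B_{k+1}+(K+2)\eta+w(i).\end{aligned}$$
Hence $i\in H_u$.

*Levels from $i_u$ up.* If the sampler never moves, there are none to count. Suppose it moves $j\ge1$ times, so that there are fewer than $2^j$. The last level it leaves is $\ell=i_u+2^{j-1}-1\le T$.

For each of the $2^{j-1}$ levels $i\in[i_u,\ell]$, Lemma 4(a) and (F2) with $c=i_u$ give
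$$2^uQ/2\le h(\ell)\le h(i)=g(i)+(b(i)-B_k)^+\le g(i)+2^uQ/4+\eta+w(i).$$
So all these levels lie in $H_u$. The two ranges are disjoint, which proves (6).

Finally, use $2^{u(i)}=1+\sum_{u<u(i)}2^u$ and sum a geometric series:
$$\sum_{i\in\mathcal O}2^{u(i)}\le T+2\sum_{u<u^*}2^u|H_u|\le T+\frac{16}Q\sum_{i\in[T]}z(i).\qquad\blacksquare$$

### D.5 Proof of Theorem 4

We bound the regret of week $k+1$ for $k\ge1$. Work on $\mathcal E_{k-1}\cap\mathcal E_k\cap\mathcal E_{k+1}$. Lemmas 2–5 give
$$\langle g_{k+1}\rangle\le R+6+8W_{k+1}+(K+1)\Big(4\sqrt{JT}+9J\sqrt Q+\frac{144J}{\sqrt Q}\langle z\rangle\Big).$$
By (1) and Lemma 2,
$$\langle z\rangle\le R+7+10W_k+\Delta_{k+1}+(2K+3)\eta.$$
Therefore
$$\langle g_{k+1}\rangle\le8W_{k+1}+O\Big(R+J^{3/2}\sqrt T+J^2\sqrt Q+\frac{J^2R}{\sqrt Q}+\frac{J^4T}Q+\frac{J^2}{\sqrt Q}(W_k+\Delta_{k+1})\Big).$$
Since $R=2J^2Q$ and $Q\ge J\sqrt T$, the first five terms inside the parentheses are $O(R)$. The coefficient of the last is $O(J^3/\sqrt R)$.

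The three events fail with total probability at most $3T^{-2}$, and $\langle g_{k+1}\rangle\le T$ always. Lemma 2 now gives the theorem. $\blacksquare$

### D.6 Proof of Theorem 5

Let $\rho=T^{1/2}W^{1/4}$ and $N=\lceil\rho/W\rceil\le2\rho/W$. Put $p_1=1/16$ and $p_k=\rho/T$ for $k\ge2$.

*The policy.* In week $k$, draw independent coins $\xi_{k,t}\sim\mathrm{Bernoulli}(p_k)$. Bid at level 1 whenever $\xi_{k,t}=1$, up to a cap of $2p_kT$ such bids. Coins beyond the cap are reset to zero. In week 1, make no other bids.

In week $k\ge2$, also run Algorithm 1 with $S_1=B_k-2\rho$, and follow it when $\xi_{k,t}=0$. Its forecast is
$$m_t(i)=\frac1{|A|}\sum_{j\in A}\frac{\xi_{j,t}\,b_{j,t}(i)}{p_j},\qquad\sigma(i)=19\sqrt J\rho,$$
where $A=\{1\}$ if $k\le N+1$ and $A=\{k-N,\dots,k-1\}$ otherwise. The policy respects the budget. Also $m_t(i)\le\max\{16,T/\rho\}\le\sigma(i)$, as Definition 1 requires.

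*The analysis.* By a Chernoff bound, some week in $A$ exceeds its cap with probability at most $Ne^{-\rho/3}\le T^{-2}$. Outside this event, $m_I(i)$ coincides with a sum of independent nonnegative terms, each at most
$$\max\{16,\ T/(N\rho)\}\le16\sqrt W.$$
The mean of that sum is $\nu_I(i)\le T$, where $\nu_t=|A|^{-1}\sum_{j\in A}\beta_{j,t}$. By (4) and a union bound, with probability $1-O(T^{-2})$,
$$|m_I(i)-\nu_I(i)|\le16\sqrt J\rho+96J\sqrt W\le17\sqrt J\rho\quad\text{for all }I,i,$$
and (5) holds in week $k$.

The function $\nu_t$ is nonincreasing in the level, and
$$|\nu_t(i)-\beta_{k,t}(i)|\le e_t(i):=\sum_{j=1+\min A}^kw_{j,t}(i).$$
The argument of Lemma 4(c), with $\nu$ in place of $\beta_{k-1}$, shows that the forecast has error $e$. The sum defining $e$ has at most $N$ terms, so $\langle e\rangle\le N(2W+1)\le6\rho$.

Lemma 3 now gives $\langle g_k\rangle=O(J^{3/2}\rho)$ with probability $1-O(T^{-2})$. Since $\langle g_k\rangle\le T$ always, Lemma 2 completes the proof. $\blacksquare$
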